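\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Asymptotic proximal point methods: a short proof of linear
convergence by comparing two temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luo, Xu and Rabitz on the linear
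convergence of the asymptotic proximal point (APP) method for functions
lying between two quadratics. Convexity of log-sum-exp bounds the error of
a step by the logarithm of a ratio of two sums, and one application of
Markov's inequality bounds that ratio. Neither the infinite-sample iterate
nor any variance enters the argument. Under the original hypotheses and
with the original sample size, we obtain a smaller one-step error, and the
failure probability of a step drops from $1/C^2$ to $\exp(-2C^2/3)$.
\end{abstract}

\section{Introduction}
\label{s1}

In this paper, we revisit the asymptotic proximal point (APP) method of
Luo, Xu and Rabitz \cite{LXR}. It seeks the global minimizer $x_*$ of a
function from the following class.

\begin{assum}\label{ass}
The function $f:\R^d\to\R$ is Borel measurable, and for some $x_*\in\R^d$
and $0<l\le L<\infty$, with $f_*=f(x_*)$,
\begin{equation*}
  \frac l2\|x-x_*\|_2^2\le f(x)-f_*\le\frac L2\|x-x_*\|_2^2
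  \qquad(x\in\R^d).
\end{equation*}
\end{assum}

Such a function may be discontinuous and may have many local minima. Given
$x_1\in\R^d$, $\lambda>0$, $0<\rho<1$ and $n\in\mathbb N$, the $k$th step
of the method draws $n$ fresh independent samples and averages them:
\begin{equation}\label{eq:app}
  x_{k+1}=\frac{\sum_{i=1}^n\theta_i\exp(-f(\theta_i)/T_k)}
  {\sum_{i=1}^n\exp(-f(\theta_i)/T_k)},\qquad
  \theta_i\sim\mathcal N(x_k,T_k\lambda^{-1}I_d).
\end{equation}
The temperature of the original method is $T_k=\rho^k$. Throughout, we
write $D_k=\|x_k-x_*\|_2^2$.

\subsection{Motivational problem}

Our aim is a direct proof of the main result of \cite{LXR}. For $M,C>0$,
put
\begin{equation}\label{eq:const}
  A=\frac{6ld}{5\lambda^2},\qquad
  \rho_\lambda=\frac{10\lambda^2}{l^2}\Big(\frac Ll\Big)^{\frac d2}
  \exp\Big(\frac{\lambda^2M}{2l}\Big),
\end{equation}
and suppose that the sample size satisfies
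\begin{equation}\label{eq:n}
  n\ge C^2\Big(\frac{(L+\lambda)^2}{2\lambda L}\Big)^{\frac d2}
  \exp\Big(\frac{\lambda M}{2}\Big)
  \max\Big\{1,\frac{2l^2}{5\lambda^2}\Big\}.
\end{equation}
The one-step theorem \cite[Theorem 3.1]{LXR} states that if
$\rho_\lambda<1$ and $D_k\le T_kM$, then
\begin{equation}\label{eq:step}
  D_{k+1}\le T_k\rho_\lambda A+\rho_\lambda D_k
\end{equation}
with probability at least $1-1/C^2$. The convergence theorem
\cite[Theorem 3.2]{LXR} deduces that $D_{k+1}\le\rho^{k+1}M$ ``in
probability'', provided that $\rho_\lambda<\rho$ and
\begin{equation}\label{eq:M}
  M=A\max\Big\{1,\frac{\rho_\lambda}{\rho-\rho_\lambda}\Big\}
  +\frac{D_1}{\rho}.
\end{equation}
The text preceding that theorem gives the probability as $(1-1/C^2)^k$
after $k$ steps. A variant \cite[Theorem 3.3]{LXR} lowers the temperature
only once every $s$ steps.

\subsection{Main idea and contributions}

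The original proof regards \eqref{eq:app} as a Monte Carlo estimate of a
ratio of integrals. It bounds the exact ratio, bounds two variances, and
carries two Chebyshev estimates through the quotient. This takes three
lemmas, which rest on five applications of two Gaussian integral formulas.

We work with the finite sums themselves. The squared error of a weighted
average is controlled by the weighted mean of $f-f_*$. That mean is, up to
sign, the slope of a convex log-sum-exp function, so it is bounded by the
slope of a chord. The chord involves only two sums of independent terms in
$(0,1]$, and such sums are controlled by their expectations alone.

This proves the one-step theorem with its exact hypotheses and constants,
and with failure probability $e^{-2C^2/3}$ in place of $1/C^2$. The
convergence theorem and the bounds of its variant then follow from one
induction.

Our statements depart from the printed ones in two places, and Appendix~A
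shows that both changes are necessary. First, we make the finite horizon
explicit, because for fixed $n$ the infinite sequence converges to $x_*$
with probability zero. Second, an intermediate bound in
\cite[Theorem 3.2]{LXR} has $\rho_\lambda^2$ where the geometric series in
its proof gives $\rho\rho_\lambda$. The final bound $\rho^{k+1}M$ is
unchanged.

\subsection{Related Work}

We know of no earlier proof of this theorem other than the original one.
We describe the nearest results, and then the sources of our tools.

\textbf{Sampled proximal points.} The representation of a minimizer as a
limit of exponentially weighted averages goes back to Pincus \cite{Pincus}.
Besides \cite{LXR}, its proximal form is studied in \cite{OHF,ZHCOS}. Naldi
et al.\ \cite{NLMV} prove almost sure convergence of bounded trajectories
to stationary points of a smoothed objective, at fixed temperature and with
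growing sample sizes. Other algorithms for functions between two quadratics
are analyzed in \cite{BBG,LXD}.

\textbf{Laplace principles and importance sampling.} The closest
finite-sample result is that of Fiedler and Borghi \cite[Theorem 6]{FB},
which builds on \cite{FHKM}. It covers a larger class of functions, at
fixed temperature and covariance, and gives convergence to a neighborhood
of $x_*$ over a finite horizon. Like the proof in \cite{LXR}, it has two
stages. The infinite-sample map is analyzed by a quantitative Laplace
principle \cite{FKR}, and the sampling error is then bounded as in
self-normalized importance sampling \cite{APSS}. Exponential bounds on that
error are known for bounded weights and integrands \cite{CSTMO}. Our proof
needs neither stage.

\textbf{Partition functions and exponential moments.} Our tools are
classical. Log-convexity of the partition function is standard in simulated
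annealing \cite{SVV}, and comparing a Gibbs measure with a hotter one is
the idea behind Catoni's localization \cite{Catoni}.
Lemma~\ref{lem:ratio} is an instance of Chernoff's method \cite{Chernoff}.
From \cite{LXR} we keep the use of Jensen's inequality, the insertion of
the two quadratics into a numerator and a denominator, the simpler of the
two Gaussian integrals, and the final induction. Our contribution is to
apply the two-temperature comparison to the sample, which removes the rest
of the analysis.

\subsection{Paper Organization}

Sect.~\ref{s2} proves the deterministic bound. Sect.~\ref{s3} adds the
probabilistic estimate and derives the main results, and Sect.~\ref{s4}
concludes. Appendix~A concerns the printed statements of \cite{LXR} and is
not used in the proof.

\section{Deterministic bound for weighted averages}
\label{s2}

The following inequality holds for every configuration of sample points.

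\begin{lemma}[Two-temperature bound]\label{lem:two}
Let $y_1,\dots,y_n\in\R^d$ and
$\frac l2\|y_i\|_2^2\le g_i\le\frac L2\|y_i\|_2^2$, and put
$w_i=e^{-g_i}/\sum_je^{-g_j}$. Then
\begin{equation*}
  \Big\|\sum_iw_iy_i\Big\|_2^2\le\frac8l\log
  \frac{\sum_i\exp(-l\|y_i\|_2^2/8)}{\sum_i\exp(-L\|y_i\|_2^2/4)}.
\end{equation*}
\end{lemma}

\begin{remark}
The proof uses a chord over $[\frac14,\frac12]$. Any subinterval of $(0,1]$
gives a bound of the same form; this one fits the constants in
\eqref{eq:const} and \eqref{eq:n}.
\end{remark}

\begin{proof}
The function $F(t)=\log\sum_ie^{-tg_i}$ is convex by H\"older's inequality,
so $F'(1)$ is at least the slope of its chord over $[\frac14,\frac12]$.
Together with the convexity of $\|\cdot\|_2^2$, this gives
\begin{equation*}
  \frac l2\Big\|\sum_iw_iy_i\Big\|_2^2\le\sum_iw_ig_i=-F'(1)
  \le4\big(F(\tfrac14)-F(\tfrac12)\big)
  =4\log\frac{\sum_ie^{-g_i/4}}{\sum_ie^{-g_i/2}}.
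\end{equation*}
Insert the lower bound on $g_i$ in the numerator and the upper bound in the
denominator.
\end{proof}

\section{APP methods}
\label{s3}

In this section, we bound the ratio in Lemma~\ref{lem:two} for Gaussian
samples and then iterate. We allow any deterministic temperatures with
\begin{equation}\label{eq:T}
  T_0=1,\qquad T_{k+1}\ge\rho T_k\quad(k\ge0).
\end{equation}
This covers both $T_k=\rho^k$ and the variant with repeated temperatures.

\subsection{Preliminary}

We need one Gaussian integral. For $y\sim\mathcal N(z,\lambda^{-1}I_d)$ and
$a>0$,
\begin{equation}\label{eq:gauss}
  \E\exp\Big(-\frac a2\|y\|_2^2\Big)
  =\Big(1+\frac a\lambda\Big)^{-\frac d2}
  \exp\Big(\frac{\lambda^2\|z\|_2^2}{2(a+\lambda)}
  -\frac{\lambda\|z\|_2^2}{2}\Big).
\end{equation}
It follows by completing the square:
$a\|y\|_2^2+\lambda\|y-z\|_2^2
=(a+\lambda)\|y-\frac{\lambda z}{a+\lambda}\|_2^2
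+\lambda\|z\|_2^2-\frac{\lambda^2}{a+\lambda}\|z\|_2^2$.

\subsection{One fundamental lemma}

The next lemma is the only concentration estimate in the proof.

\begin{lemma}[Ratio of two sums]\label{lem:ratio}
Let $(u_i,v_i)$, $1\le i\le n$, be independent copies of a random pair
$(u,v)$ with $0<u\le v\le1$. With probability at least $1-\exp(-n\E[u]/6)$,
\begin{equation*}
  \frac{\sum_iv_i}{\sum_iu_i}\le R:=\frac{3\,\E[v]}{\E[u]}.
\end{equation*}
\end{lemma}

\begin{proof}
By convexity, $2^t\le1+t$ and $2^{-t}\le1-t/2$ for $t\in[0,1]$. Since
$R\ge1$, it follows that $2^{v/R-u}\le1+v/R-u/2$, and the right-hand side
has mean $1-\E[u]/6$. By Markov's inequality and independence,
\begin{equation*}
  \Prob\Big(\sum_i(v_i/R-u_i)>0\Big)\le\big(\E[2^{v/R-u}]\big)^n
  \le\exp(-n\E[u]/6).\qedhere
\end{equation*}
\end{proof}

\subsection{Main results}

We begin with a single step. Here probabilities are conditional on the
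samples drawn before step $k$.

\begin{theorem}[One step]\label{thm:one}
Let Assumption~\ref{ass} hold, let $D_k\le T_kM$, and put
$p=(1+\frac{L}{2\lambda})^{-d/2}e^{-\lambda M/2}$.
\begin{enumerate}
\item[\textup{(i)}] With probability at least $1-e^{-np/6}$,
\begin{equation}\label{eq:sharp}
  D_{k+1}\le T_k\frac{4d}{l}\log\frac{18L}{l}+\frac{16\lambda^2}{l^2}D_k.
\end{equation}
\item[\textup{(ii)}] If $\rho_\lambda<1$ and $n$ satisfies \eqref{eq:n},
then \eqref{eq:step} holds with probability at least $1-e^{-2C^2/3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $te^{-2t/3}\le\frac{3}{2e}<1$ for $t>0$, we have
$e^{-2C^2/3}<1/C^2$. So (ii) contains \cite[Theorem 3.1]{LXR}. Passing from
(i) to (ii) only weakens the constants.
\end{remark}

\begin{proof}
(i) Rescale by setting
\begin{equation*}
  z=\frac{x_k-x_*}{\sqrt{T_k}},\qquad
  y_i=\frac{\theta_i-x_*}{\sqrt{T_k}},\qquad
  g_i=\frac{f(\theta_i)-f_*}{T_k}.
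\end{equation*}
Then $\|z\|_2^2=D_k/T_k\le M$, and the $y_i$ are independent copies of
$y\sim\mathcal N(z,\lambda^{-1}I_d)$. Lemma~\ref{lem:two} applies by
Assumption~\ref{ass}, and its left-hand side is $D_{k+1}/T_k$. Let
$u=\exp(-L\|y\|_2^2/4)$ and $v=\exp(-l\|y\|_2^2/8)$, so that
$0<u\le v\le1$. Formula \eqref{eq:gauss} with $a=L/2$ and $a=l/4$, together
with $\frac{\lambda+L/2}{\lambda+l/4}\le\frac{2L}{l}$, gives
\begin{equation*}
  \E[u]\ge p,\qquad
  \frac{\E[v]}{\E[u]}\le\Big(\frac{2L}{l}\Big)^{\frac d2}
  \exp\Big(\frac{2\lambda^2\|z\|_2^2}{l}\Big).
\end{equation*}
By Lemmas~\ref{lem:two} and \ref{lem:ratio}, with probability at least
$1-e^{-np/6}$,
\begin{equation*}
  \frac{D_{k+1}}{T_k}\le\frac8l\log\frac{3\,\E[v]}{\E[u]}
  \le\frac8l\Big(\log3+\frac d2\log\frac{2L}{l}\Big)
  +\frac{16\lambda^2}{l^2}\|z\|_2^2.
\end{equation*}
This implies \eqref{eq:sharp}, since $\log3\le\frac d2\log9$.

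(ii) From $10\lambda^2/l^2\le\rho_\lambda<1$ we get
$\frac{2l^2}{5\lambda^2}>4$. Also
$\frac{(L+\lambda)^2}{2\lambda L}\ge1+\frac{L}{2\lambda}$, so \eqref{eq:n}
gives $np\ge4C^2$. Next, $e^t\ge1+t$ and $\log18<3$ yield
\begin{equation*}
  \rho_\lambda A\ge\frac{12d}{l}
  \Big(1+\frac d2\log\frac Ll+\frac{\lambda^2M}{2l}\Big)
  \ge\frac{4d}{l}\log\frac{18L}{l}+\frac{6\lambda^2}{l^2}M.
\end{equation*}
As $T_kM\ge D_k$ and $\rho_\lambda\ge10\lambda^2/l^2$, the right-hand side
of \eqref{eq:step} is at least that of \eqref{eq:sharp}.
\end{proof}

Linear convergence now follows by induction.

\begin{theorem}[Linear convergence]\label{thm:main}
Let Assumption~\ref{ass}, \eqref{eq:n} and \eqref{eq:T} hold, with
$\rho_\lambda<\rho<1$. Put
$B=\frac{\rho\rho_\lambda}{\rho-\rho_\lambda}A$ and suppose that
$B+D_1\le\rho M$. Then for every $K\in\mathbb N$, with probability at least
$(1-e^{-2C^2/3})^K$,
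\begin{equation}\label{eq:main}
  D_{k+1}\le T_kB+\rho_\lambda^kD_1\le T_k(B+D_1)\le T_{k+1}M
  \qquad\text{for all }0\le k\le K.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:main}
The value \eqref{eq:M} satisfies $B+D_1\le\rho M$. Taking $T_k=\rho^k$
therefore gives \cite[Theorem 3.2]{LXR}:
\begin{equation*}
  \|x_{k+1}-x_*\|_2^2\le\rho^k\frac{\rho\rho_\lambda}{\rho-\rho_\lambda}
  \frac{6ld}{5\lambda^2}+\rho_\lambda^k\|x_1-x_*\|_2^2\le\rho^{k+1}M.
\end{equation*}
The hypotheses can be met for every $x_1$ and $\rho$. Indeed, for
$M=A+D_1/\rho$ we have $\rho_\lambda=\mathcal O(\lambda^2)$ as
$\lambda\to0$, and \eqref{eq:M} holds once $\rho_\lambda\le\rho/2$.
\end{remark}

\begin{proof}
The last two inequalities in \eqref{eq:main} always hold, because
$\rho_\lambda^k\le\rho^k\le T_k$ and $\rho T_k\le T_{k+1}$. The first is
trivial for $k=0$. Suppose that it holds up to $k-1$. Then $D_k\le T_kM$,
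so by Theorem~\ref{thm:one}, with conditional probability at least
$1-e^{-2C^2/3}$,
\begin{equation*}
  D_{k+1}\le T_k\rho_\lambda A+\rho_\lambda T_{k-1}B+\rho_\lambda^kD_1
  \le T_k\rho_\lambda\Big(A+\frac B\rho\Big)+\rho_\lambda^kD_1
  =T_kB+\rho_\lambda^kD_1.
\end{equation*}
Multiply these conditional probabilities over $k=1,\dots,K$.
\end{proof}

Both bounds of \cite[Theorem 3.3]{LXR} follow as a special case. There they
are conditional on hypotheses about the trajectory (see Appendix~A), which
are not needed here.

\begin{corollary}[Repeated temperatures]\label{cor:rep}
Let $s\ge2$, $\gamma>1$, and $T_k=\rho^{\lceil(k+1)/s\rceil}$ for $k\ge1$.
Let Assumption~\ref{ass}, \eqref{eq:n} and $\rho_\lambda<\rho/\gamma$ hold
with $M=\frac{\gamma}{\gamma-1}A+\frac\gamma\rho D_1$. Then for every
$K\in\mathbb N$, with probability at least $(1-e^{-2C^2/3})^K$,
\begin{equation*}
  D_m\le\frac{\rho^{k+1}}{\gamma-1}A+\rho^kD_1\le\rho^{k+1}M
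  \qquad\text{whenever }k\ge1\text{ and }ks\le m\le K+1.
\end{equation*}
\end{corollary}

\begin{proof}
Here $B+D_1\le\frac{\rho}{\gamma-1}A+D_1\le\rho M$ and $T_{m-1}\le\rho^k$.
Apply \eqref{eq:main} with index $m-1$.
\end{proof}

\begin{corollary}[Complexity bound]
In Theorem~\ref{thm:main}, let $T_k=\rho^k$, $0<\epsilon<M$ and
$K=\lceil\log(M/\epsilon)/\log(1/\rho)\rceil$. After
$nK=\mathcal O(\log\frac1\epsilon)$ function evaluations,
$D_{K+1}\le\epsilon$ with probability at least $(1-e^{-2C^2/3})^K$. A
prescribed success probability $1-\eta\in(0,1)$ is reached with
$\mathcal O(K\log\frac{2K}\eta)$ evaluations.
\end{corollary}

\begin{proof}
The first claim follows from $\rho^{K+1}M\le\epsilon$. For the second, take
$C^2=\frac32\log\frac{2K}{\eta}$ and the least $n$ satisfying \eqref{eq:n}.
The failure probability is then at most $Ke^{-2C^2/3}\le\eta$.
\end{proof}

\section{Conclusions}
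\label{s4}

The linear convergence of the APP method follows from one convexity
inequality, one Gaussian integral and one use of Markov's inequality. The
argument also gives more. The coefficient $16\lambda^2/l^2$ in
\eqref{eq:sharp} does not depend on $d$ or $L$. At fixed confidence, the
cost is $\mathcal O(\log\frac1\epsilon\log\log\frac1\epsilon)$, whereas a
failure probability of $1/C^2$ per step leads to
$\mathcal O(\log^2\frac1\epsilon)$.

Two questions are left open. The sample size \eqref{eq:n} is exponential in
$d$, so it does not explain the small samples that succeed in the
experiments of \cite{LXR}. Those experiments also use a ``stable'' variant
with data-dependent weights, for which we prove no convergence result.

\section*{Appendix A}

We justify the form in which the results of \cite{LXR} were stated above.

\medskip\noindent\textbf{The horizon must be finite.} The next proposition
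rules out convergence of the infinite sequence to $x_*$, whether almost
surely or in probability in the usual sense.

\begin{proposition}\label{prop}
Let $T_k=\rho^k$, or let $T_k$ be as in Corollary~\ref{cor:rep}. For any
fixed $n$, the iterates \eqref{eq:app} converge almost surely to a limit
$x_\infty$, and $\Prob(x_\infty=x_*)=0$.
\end{proposition}

\begin{proof}
In both cases $T_{k+j}\le\rho^{\lfloor j/s\rfloor}T_k$ for $k\ge1$, with
$s=1$ in the first case. Write the samples of step $k$ as
$x_k+\sqrt{T_k/\lambda}\,\xi_{k,i}$, with independent standard normal
vectors $\xi_{k,i}$. The increment $x_{k+1}-x_k$ is a convex combination of
the vectors $\sqrt{T_k/\lambda}\,\xi_{k,i}$. Hence
$\sum_k\E\|x_{k+1}-x_k\|_2<\infty$, and $x_\infty$ exists almost surely.

Condition on the $\sigma$-field $\mathcal F_k$ generated by the samples
before step $k$. Choose $\nu=\pm(1,0,\dots,0)$ with
$\langle\nu,x_k-x_*\rangle\ge0$. The variables
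$\zeta_j=\min_i\langle\nu,\xi_{k+j,i}\rangle$, $j\ge0$, are independent,
each is a minimum of $n$ independent standard normals, and
\begin{equation*}
  \langle\nu,x_\infty-x_*\rangle\ge\sqrt{T_k/\lambda}\,
  \Big(\zeta_0-\sum_{j\ge1}\rho^{\lfloor j/s\rfloor/2}|\zeta_j|\Big).
\end{equation*}
The series is almost surely finite and is independent of $\zeta_0$, which
is unbounded above. So the right-hand side is positive with a probability
$c>0$ that does not depend on $k$. Thus
$\Prob(x_\infty=x_*\mid\mathcal F_k)\le1-c$ for all $k$. By L\'evy's
zero--one law, these conditional probabilities converge almost surely to
the indicator of $\{x_\infty=x_*\}$, which must therefore vanish.
\end{proof}

\noindent\textbf{The factor $\rho\rho_\lambda$ cannot be replaced by
$\rho_\lambda^2$.} Take $d=1$ and $x_1=x_*=0$. Let $f(x)=x^2/2$ for $x\ge0$
and $f(x)=2x^2$ for $x<0$, so that $l=1$ and $L=4$. Fix $\rho$, and let
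$M=A$ with $\lambda$ small, as in Remark~\ref{rem:main}. The printed
intermediate bound for $k=1$ reads
\begin{equation*}
  x_2^2\le\rho\frac{\rho_\lambda^2}{\rho-\rho_\lambda}A
  =\mathcal O(\lambda^2).
\end{equation*}
By the law of large numbers, as $n\to\infty$,
\begin{equation*}
  x_2\to\sqrt{2\rho/\pi}\,
  \big((1+\lambda)^{-1/2}-(4+\lambda)^{-1/2}\big).
\end{equation*}
The square of this limit tends to $\rho/(2\pi)$ as $\lambda\to0$. So for
small $\lambda$, the printed bound fails with probability tending to one as
$n\to\infty$.

\medskip\noindent\textbf{The trajectory hypotheses.} In the setting of
Corollary~\ref{cor:rep}, Theorem 3.3 of \cite{LXR} assumes that among any
$s$ consecutive iterates, one is produced by a step obeying
\eqref{eq:step}. It also assumes that $D_{i+j}\le\gamma D_i$ for
$0\le j\le s$. Let $m_1<m_2<\cdots$ be the indices of those iterates, put
$m_0=1$, and set $b_j=D_{m_j}/T_{m_j-1}$. Since
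$T_{m_j-1}\ge\rho T_{m_{j-1}-1}$, we have
\begin{equation*}
  b_j\le\rho_\lambda A+\frac{\gamma\rho_\lambda}{\rho}b_{j-1},
  \qquad\text{hence}\qquad
  b_j\le B':=\frac{\rho\rho_\lambda A}{\rho-\gamma\rho_\lambda}+D_1.
\end{equation*}
For $m\ge ks$, the last $m_j\le m$ exceeds $(k-1)s$. Thus
$D_m\le\gamma\rho^kB'$, and $D_m\le\rho^kB'$ if $m$ is itself one of the
$m_j$. (The proof in \cite{LXR} takes $m_k=ks$.) These estimates give the
printed constants when $(2\gamma-1)\rho_\lambda\le\rho$.

In every case they force $x_k\to x_*$, so by Proposition~\ref{prop} the
trajectory hypotheses hold with probability zero. The printed implication
is therefore almost surely true, but vacuously so.
Corollary~\ref{cor:rep} gives its bounds in a form that can be used.

\medskip\noindent\textbf{The stable variant.} In \cite[Sect.~3.5]{LXR},
this variant is reduced to the original method by replacing $l,L$ with
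constants $l'\le L'$. The value supplied by \cite[Theorem 3.4]{LXR}
satisfies $l'\le2\lambda/\sqrt3$. After the replacement,
$\rho_\lambda\ge10(\lambda/l')^2\ge15/2$, so the hypothesis
$\rho_\lambda<1$ fails. That reduction therefore adds no further case to
the theorem proved here.

\begin{thebibliography}{99}

\bibitem{APSS}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., Stuart, A.M.:
Importance sampling: intrinsic dimension and computational cost.
Statist. Sci. \textbf{32}(3), 405--431 (2017)

\bibitem{BBG}
Bazarova, A., Beznosikov, A., Gasnikov, A.:
Linearly convergent gradient-free methods for minimization of parabolic
approximation. arXiv:2009.04906 (2020)

\bibitem{CSTMO}
Cardoso, G., Samsonov, S., Thin, A., Moulines, E., Olsson, J.:
BR-SNIS: bias reduced self-normalized importance sampling.
arXiv:2207.06364 (2022)

\bibitem{Catoni}
Catoni, O.:
PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical
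Learning. IMS Lecture Notes Monograph Series, vol.~56 (2007)

\bibitem{Chernoff}
Chernoff, H.:
A measure of asymptotic efficiency for tests of a hypothesis based on the
sum of observations. Ann. Math. Statist. \textbf{23}(4), 493--507 (1952)

\bibitem{FB}
Fiedler, C., Borghi, G.:
Semi-global convergence and finite-sample error bounds for model predictive
path integral control. arXiv:2611.26406 (2026)

\bibitem{FHKM}
Fornasier, M., Huang, H., Klemenc, J., Malaspina, G.:
From consensus-based optimization to evolution strategies: proof of global
convergence. arXiv:2602.11677 (2026)

\bibitem{FKR}
Fornasier, M., Klock, T., Riedl, K.:
Consensus-based optimization methods converge globally.
SIAM J. Optim. \textbf{34}(3), 2973--3004 (2024)

\bibitem{LXD}
Luo, X., Xu, X., Dong, D.:
Derivative-free global minimization for a class of multiple minima
problems. arXiv:2006.08181 (2020)

\bibitem{LXR}
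Luo, X., Xu, X., Rabitz, H.A.:
Asymptotic proximal point methods: finding the global minima with linear
convergence for a class of multiple minima problems.
arXiv:2004.02210 (2020)

\bibitem{NLMV}
Naldi, E., Labarri\`ere, H., Molinari, C., Villa, S.:
Convergence of zeroth-order proximal point algorithms in the
high-temperature regime. arXiv:2605.11929 (2026)

\bibitem{OHF}
Osher, S., Heaton, H., Wu Fung, S.:
A Hamilton--Jacobi-based proximal operator.
Proc. Natl. Acad. Sci. USA \textbf{120}(14) (2023)

\bibitem{Pincus}
Pincus, M.:
A closed form solution of certain programming problems.
Oper. Res. \textbf{16}(3), 690--694 (1968)

\bibitem{SVV}
\v{S}tefankovi\v{c}, D., Vempala, S., Vigoda, E.:
Adaptive simulated annealing: a near-optimal connection between sampling
and counting. J. ACM \textbf{56}(3) (2009)

\bibitem{ZHCOS}
Zhang, M., Han, F., Chow, Y.T., Osher, S., Schaeffer, H.:
Inexact proximal point algorithms for zeroth-order global optimization.
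arXiv:2412.11485 (2024)

\end{thebibliography}

\end{document}
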